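\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\title{Sharp asymptotics for detecting dependency between Bernoulli point processes with a drifting delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dependency between two point processes is often assessed by counting pairs of events within a given lag of each other, which presupposes a stable delay. We study two Bernoulli sequences correlated along a hidden alignment. The alignment comes from two independent clocks that skip bins at random, so the delay performs a random walk. The model has an explicit time scale $N$. In the limit where drift dominates coupling, events are not too sparse and the record length $T$ is much larger than $N$, we prove that the mutual information is asymptotic to $T/(12N)$, and we determine the optimal trade-off between the two error exponents. With known parameters, detection at level $\alpha\to0$ therefore has a sharp threshold at $T=12N\log(1/\alpha)$. A recursion on a band of lags attains it and has a guaranteed level for every $T$. By contrast, at fixed event rates, any single weighted coincidence count needs $T$ of order at least $N\log^2(1/\alpha)$. The constants come from the Kardar--Parisi--Zhang equation. As a special case, the deletion channel that keeps each bit with probability $a$ has, for uniform inputs, an information rate asymptotic to $a^3/12$ nats as $a\to0$.
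\end{abstract}

\section{Introduction}

Reconstructing a network from the activity of its nodes requires many decisions about whether two streams of events are dependent. Each decision must be cheap, and because there are many pairs, it must be made at a very small significance level. Messager, Georgiou and Berthouze~\cite{MGB} mark the square $(i,j)$ of a grid when two Bernoulli sequences satisfy $X_i=Y_j=1$, and count the marks in a band around the diagonal. They prove a central limit theorem for this count, evaluate its Z-score on a delayed common shock model, and leave non-stationary signals for later work. Their study raises two questions. How long must a record be before a dependency can be detected? Is anything lost by only counting pairs?

Related theory includes permutation tests for repeated trials~\cite{ABFR} and separation rates for Poisson models of interaction~\cite{ST,TLRT}. In these Poisson models the delay has the same law throughout the record. When two sources keep their own clocks, however, timing errors accumulate. The correlated pairs then lie on a wandering path through the grid, although each sequence taken alone may be perfectly stationary.

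Hwa and L\"assig~\cite{HL} argued on physical grounds that finding such a path is a problem about directed polymers, in the Kardar--Parisi--Zhang (KPZ) class. Most rigorous work on polymers assumes independent weights on the squares. Under that assumption, Alberts, Khanin and Quastel~\cite{AKQ2} obtained the stochastic heat equation as a weak-disorder limit. Comets and Vargas~\cite{CV} and Lacoin~\cite{Lac} bounded the free energy, and Nakashima~\cite{Nak} found its leading constant at weak disorder, under a concentration hypothesis. For two sequences the assumption fails, since $T^2$ weights are built from $2T$ variables. Berger and Legrand~\cite{BL} treat weights of this kind for paths with heavy-tailed steps, and obtain a scaling limit driven by a correlated field.

The same difficulty arises for channels with synchronisation errors. Jeong and Pernice~\cite{JP} recently proved that uniform inputs have a positive information rate over the deletion channel for every retention probability $a>0$, and gave an explicit upper bound. The cubic order of this rate for small $a$ is the subject of~\cite{Cub}. We know of no earlier determination of its leading constant, or of the error exponents obtained below.

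Here we answer the two questions for a delay that drifts. Bins of $X$ and $Y$ are selected independently with probabilities $a\le b$ and paired in order, and paired bins have correlation $\rho$. Put
\[
\ell=\frac{2-a-b}{\rho^2ab},\qquad N=\frac{2-a-b}{\rho^4a^3b^2}.
\]
We assume that $\ell\to\infty$, which expresses that drift dominates coupling, and that the event rates do not vanish too quickly; see \eqref{regime}. This covers weak coupling as well as perfect copying of a small fraction of the bins. Our main result, Theorem~\ref{main}, states that under independence the likelihood ratio $L_T$ satisfies
\[
\log\E_0 L_T^\theta\sim\frac TN\cdot\frac{\theta^3-\theta}{24}\qquad(0<\theta<1),
\]
and that the mutual information is asymptotic to $T/(12N)$. Here $T/N$ may tend to infinity at any speed, so a scaling limit alone does not give the result.

Section~\ref{sec:methods} sets up the model and proves this theorem. In Section~\ref{sec:length} we deduce the shortest sufficient record and the optimal error exponents, and give a test that attains the former. In Section~\ref{sec:counts} we show that coincidence counts fall short of it. Section~\ref{sec:deletion} gives the constant for the deletion channel.

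\section{Methods}\label{sec:methods}

\subsection{Graphical construction of the model with drift}

Let $p_X,p_Y\in(0,1/2]$. Under the null law $\P_0$, the variables $X_i\sim\mathrm{Ber}(p_X)$ and $Y_j\sim\mathrm{Ber}(p_Y)$, $i,j\ge1$, are all independent. For the square $z=(i,j)$, in row $i$ and column $j$, set
\[
\xi_i=\frac{X_i-p_X}{\sqrt{p_X(1-p_X)}},\qquad
\eta_j=\frac{Y_j-p_Y}{\sqrt{p_Y(1-p_Y)}},\qquad \omega_z=\xi_i\eta_j .
\]
Thus $\omega_z$ is a centred version of the mark of~\cite{MGB}. Call $\rho>0$ \emph{admissible} if $1+\rho\omega_z\ge0$ for all four values of $(X_i,Y_j)$. Then $1+\rho\omega_z$ is the density of a Bernoulli pair with unchanged marginals and correlation $\rho$, such as a common shock produces. In particular $\rho\le1$, and if $p_X=p_Y$ every $\rho\le1$ is admissible. We always take $\rho$ admissible.

Let $0<a\le b\le1$ with $a<1$. Select each row with probability $a$ and each column with probability $b$, all independently. The $k$th selected row and the $k$th selected column meet in the $k$th \emph{link}. Write $\pi$ for the set of links, and $\bP,\bE$ for probability and expectation over the selections. Under the alternative $\P_1$, given $\pi$, each link carries a pair with correlation $\rho$. Different pairs and the remaining variables are independent, with the same marginals as before. Each sequence therefore has the same law under $\P_0$ and $\P_1$.

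We observe $X_1,\dots,X_T$ and $Y_1,\dots,Y_{T'}$, where $T'=\lfloor aT/b\rfloor$, but not $\pi$. For $a=b$ this is the $T\times T$ grid of~\cite{MGB}. The likelihood ratio is
\begin{equation}\label{LR}
L_T=\bE\prod_{z\in\pi\cap([1,T]\times[1,T'])}(1+\rho\omega_z).
\end{equation}

Let $J_i$ be the column of the last link in the first $i$ rows, with $J_i=0$ if there is none. This is a random walk. Its step is $0$ with probability $1-a$, and otherwise geometric on $\{1,2,\dots\}$ with parameter $b$. The step has mean $a/b$ and variance $av/b^2$, where $v=2-a-b$. Define
\begin{equation}\label{scales}
\ell=\frac{v}{\rho^2ab},\qquad N=\frac{\ell^2}{av},\qquad N'=\frac{aN}{b},\qquad h=\frac\ell b,\qquad \tau=\frac TN .
\end{equation}
Over $N$ rows the walk advances by $N'$ columns on average, with standard deviation $h$.

All limits are taken along sequences of parameters for which
\begin{equation}\label{regime}
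\ell\to\infty,\qquad Np_X\to\infty,\qquad N'p_Y\to\infty,\qquad Nh\,p_Xp_Y\to\infty .
\end{equation}
The last three conditions say that a band of $N$ rows and width $h$ involves many events of each type and many marks. For fixed event rates they follow from the first. For fixed $a,b$ and $p_X=p_Y$, condition \eqref{regime} reads $\rho\to0$ and $p_X/\rho^3\to\infty$. We will use the following consequences of \eqref{scales}:
\begin{equation}\label{ident}
h\ge\ell,\qquad aN\ge\frac{\ell^2}2,\qquad \frac h{N'}\le\frac2\ell,\qquad
\frac h{aN}=\rho^2a\le\rho\sqrt{ab}\le\sqrt{2/\ell}.
\end{equation}
Constants $C$ may change from line to line. They are absolute unless a subscript or the text says otherwise. Logarithms are natural.

\subsection{Expansion and second moment of the likelihood ratio}

Give the square $z=(i,j)$ the coordinates
\[
s(z)=i/N,\qquad y(z)=(j-ai/b)/h,
\]
so that $j=N's+hy$. The cells $(s-1/N,s]\times(y-1/h,y]$, for $i\ge1$ and $j\in\mathbb Z$, tile $(0,\infty)\times\R$. Let $g_s$ be the $\mathcal N(0,s)$ density, and put
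\[
u(z)=\frac ha\,\bP\{z\in\pi\},\qquad r(i,j)=h\,\bP\{J_i=j\}.
\]
The following estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{walk}
Let $f$ be either $u$ or $r$, and let $i\ge1$.
\begin{enumerate}
\item[(i)] For all parameter values, $\sup_{j\ge1}f(i,j)\le C\sqrt{N/i}$ and $h^{-1}\sum_jf(i,j)=1$.
\item[(ii)] As $\ell\to\infty$, $f(z)-g_{s(z)}(y(z))\to0$ uniformly for $(s(z),y(z))$ in compact subsets of $(0,\infty)\times\R$.
\item[(iii)] If $\ell\ge8$, then $h^{-1}\sum_jy(i,j)^2f(i,j)\le1+i/N$ and $\bE e^{\pm2y(i,J_i)}\le e^{Ci/N}$. If also $i\ge N$, then $r(i,j)\le Ce^{Ci/N-|y(i,j)|}$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

A \emph{chain} is a sequence of squares $z_1,\dots,z_k$ whose rows and columns are both strictly increasing. A chain is determined by its set of rows and its set of columns. Hence the products $\omega_{z_1}\cdots\omega_{z_k}$ over distinct chains are orthonormal under $\P_0$. For a function $\psi$ on chains of length $k$, define
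\[
I_k(\psi)=(Nh)^{-k/2}\sum\psi(z_1,\dots,z_k)\,\omega_{z_1}\cdots\omega_{z_k}.
\]
Then
\begin{equation}\label{iso}
\E_0I_k(\psi)^2=\|\psi\|^2,
\end{equation}
where $\|\psi\|$ is the $L^2$ norm of $\psi$, regarded as a step function on products of cells.

Let
\[
Z(n,j)=\bE\Big[\mathbf 1\{J_n=j\}\prod_{z\in\pi\text{ in rows }\le n}(1+\rho\omega_z)\Big],
\qquad \widetilde L_n=\sum_jZ(n,j).
\]
Write $Z(i,j;i',j')$ for $Z(i'-i,j'-j)$ evaluated on the weights shifted by $(i,j)$. It depends only on the rows in $(i,i']$ and the columns in $(j,j']$. Its average over $X$ is the transition probability $\bP\{J_{i'-i}=j'-j\}$, whatever the value of $Y$. By the Markov property, these quantities compose like transition matrices.

By \eqref{ident}, $\rho\,\bP\{z\in\pi\}=(Nh)^{-1/2}u(z)$. Expanding the products therefore gives
\begin{equation}\label{chaos}
\widetilde L_n=1+\sum_{k\ge1}I_k(\psi_k),\qquad
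hZ(n,j)=r(n,j)+\sum_{k\ge1}I_k\big(\psi_k\cdot r((n,j)-z_k)\big),
\end{equation}
where $\psi_k=u(z_1)u(z_2-z_1)\cdots u(z_k-z_{k-1})$ on chains in the first $n$ rows. The expansion of $L_T$ is that of $\widetilde L_T$ restricted to chains in the observed rectangle.

Lemma~\ref{walk}(i) gives $(Nh)^{-1}\sum_{j\ge1}f(i,j)^2\le C(Ni)^{-1/2}$. Summing over the increments of the chain and comparing with a Dirichlet integral, we obtain, for all parameter values,
\begin{equation}\label{second}
\|\psi_k\|^2\le\sum_{i_1+\dots+i_k\le n}\ \prod_{l=1}^k\frac C{\sqrt{Ni_l}}\le\frac{(Cn/N)^{k/2}}{\Gamma(k/2+1)} .
\end{equation}

\subsection{Limit theorem for a single block of rows}

Let $\dot W$ be white noise on $\R^2$. The fundamental solution of the stochastic heat equation $\partial_t\cZ=\frac12\partial_y^2\cZ+\cZ\dot W$, whose logarithm solves the KPZ equation, is
\[
\cZ(s,x;t,y)=\sum_{k\ge0}\int_{s<s_1<\dots<s_k<t}\int_{\R^k}\prod_{l=0}^kg_{s_{l+1}-s_l}(y_{l+1}-y_l)\prod_{l=1}^k\dot W(ds_l\,dy_l),
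\]
with $(s_0,y_0)=(s,x)$ and $(s_{k+1},y_{k+1})=(t,y)$. We use two published results.

First, by \cite[Theorem 3.1]{AKQ1} and scaling, $\cZ$ has a version that is continuous and strictly positive and satisfies the Chapman--Kolmogorov equation. Its law is translation invariant, and its values over disjoint time intervals are independent. The law of
\[
\cW_t=\cZ(0,0;t,y)/g_t(y)
\]
does not depend on $y$.

Second, Das and Tsai~\cite{DT} proved that $t^{-1}\log\E[(e^{t/12}\cZ(0,0;2t,0))^\theta]\to\theta^3/12$ for every real $\theta>0$. Equivalently,
\begin{equation}\label{DT}
\lim_{t\to\infty}\frac1t\log\E\,\cW_t^\theta=\Lambda(\theta):=\frac{\theta^3-\theta}{24}\qquad(\theta>0).
\end{equation}

We begin by showing that the dependent weights $\omega_z$ look like white noise inside a thin band. For a compact rectangle $R\subset(0,\infty)\times\R$, let $G(R)=(Nh)^{-1/2}\sum\omega_z$, summed over the squares with $(s(z),y(z))\in R$. Since $h/N'\to0$, these squares eventually have positive column indices.

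\begin{lemma}\label{noise}
Under \eqref{regime} and $\P_0$, any finite family of the variables $G(R)$ converges in law to the corresponding family $\dot W(R)$.
\end{lemma}

\begin{proof}
Take a linear combination $\phi$ of indicators of rectangles; constants here depend on $\phi$. The same combination of the $G(R)$ is $\sum w_{ij}\xi_i\eta_j$, where $|w_{ij}|\le C(Nh)^{-1/2}$ and $\sum w_{ij}^2\to\|\phi\|^2$. At most $CN$ rows and $CN'$ columns of $w$ are nonzero. Each row is supported in an interval of length $Ch$, and each column in an interval of length $ChN/N'$.

Put $\beta_i=\sum_jw_{ij}\eta_j$. Given $Y$, the sum $\sum_i\beta_i\xi_i$ has independent terms and variance $\sum_i\beta_i^2=\sum Q_{jj'}\eta_j\eta_{j'}$, where $Q=w^{\top}w$. We have $|Q_{jj'}|\le C/N'$, and $Q_{jj'}=0$ if $|j-j'|>Ch$. Since $\E_0\xi_i^4\le1/p_X$ and $\E_0\eta_j^4\le1/p_Y$,
\begin{align*}
\operatorname{Var}_0\Big(\sum_i\beta_i^2\Big)&\le2\sum_{j,j'}Q_{jj'}^2+\frac1{p_Y}\sum_jQ_{jj}^2\le\frac{Ch}{N'}+\frac C{N'p_Y},\\
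\sum_i\E_0(\beta_i\xi_i)^4&\le\frac1{p_X}\sum_i\Big[3\Big(\sum_jw_{ij}^2\Big)^2+\frac1{p_Y}\sum_jw_{ij}^4\Big]\le\frac C{Np_X}+\frac C{Nh\,p_Xp_Y}.
\end{align*}
Both bounds tend to zero. So the conditional variance tends to $\|\phi\|^2$ in probability, and Lyapunov's theorem applies conditionally on $Y$. The Cram\'er--Wold device completes the proof.
\end{proof}

For $t\ge1$, let $n=\lceil tN\rceil$ and $H=\lceil h\rceil$. We also need a block started from a uniformly chosen column, and its continuum counterpart:
\[
V=\frac1H\sum_{j=0}^{H-1}\sum_{j'}Z(0,j;n,j'),\qquad
\cV_t=\int_0^1\!\!\int_\R\cZ(0,x;t,y)\,dy\,dx .
\]
The next proof follows the expansion method of~\cite{AKQ2,CSZ}, with Lemma~\ref{noise} replacing independence of the weights.

\begin{lemma}\label{block}
Fix $t\ge1$. Under \eqref{regime} and $\P_0$:
\begin{enumerate}
\item[(i)] $\sup_j\E_0(hZ(n,j))^2\le C_t$ once $\ell\ge8$;
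\item[(ii)] if $y(n,j)\to y\in\R$, then $hZ(n,j)\to\cZ(0,0;t,y)$ in law;
\item[(iii)] $V\to\cV_t$ in law.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Second moments.} The constant term of $hZ(n,j)$ in \eqref{chaos} is at most $C_t$ by Lemma~\ref{walk}(iii). Consider the chains whose last square lies in a column smaller than $j$. Those with nonzero coefficient join the origin to $(n,j)$ by $k+1$ increments with positive coordinates. The longest increment spans at least $n/(k+1)$ rows, so its squared factor is at most $C(k+1)$. The other $k$ increments determine the chain, and we sum over them freely as in \eqref{second}. The squared norm of this part of the $k$th kernel is thus at most
\begin{equation}\label{bridge}
C(k+1)^2\,\frac{(Ct)^{k/2}}{\Gamma(k/2+1)},
\end{equation}
which is summable in $k$.

The remaining chains end at a square $(i,j)$ and have final factor $h(1-a)^{n-i}$. They contribute $h^2\sum_{i\le n}(1-a)^{2(n-i)}\Sigma_i$ to the second moment, where $\Sigma_i$ is the sum of $(Nh)^{-k}\psi_k^2$ over all $k$ and all chains ending at $(i,j)$. By \eqref{second}, $\sum_i\Sigma_i\le C_t$. For $i\ge n/2$, the argument giving \eqref{bridge} has one free increment fewer and yields $\Sigma_i\le C_t/(Nh)$. The contribution is therefore at most
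\[
C_t\Big(\frac h{aN}+h^2e^{-aN}\Big).
\]
By \eqref{ident} this is bounded and tends to zero. This proves (i) and allows us to discard these chains in (ii).

\emph{Convergence of the kernels.} Fix $k$. Call a chain \emph{good} if each of its $k+1$ increments has $s\ge\eps$ and $|y|\le1/\eps$. On good chains the kernel is bounded and has bounded support. By Lemma~\ref{walk}(ii) it converges there to the $k$th kernel of $\cZ(0,0;t,y)$.

Suppose a chain is not good and $\eps$ is small. Then one of the $k$ freely summed increments has $s<\eps$ or $|y|>1/(2k\eps)$. The first possibility contributes $O(\sqrt\eps)$ to the squared norm. The second contributes $O(\eps^2)$, by Lemma~\ref{walk}(i),(iii) and Chebyshev's inequality. The constants depend only on $k$ and $t$. Letting $\eps\to0$ shows that the kernels converge in $L^2$.

The kernels of $V$ are the $\psi_k$ with the first factor replaced by $H^{-1}\sum_{j=0}^{H-1}u(z_1-(0,j))$. Up to constants, this factor satisfies the same supremum, mass and second moment bounds as $u$. It converges to $\int_0^1g_{s_1}(y_1-x)\,dx$. The same argument, now with all $k$ increments free, gives $L^2$ convergence to the kernels of $\cV_t$.

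\emph{Convergence in law.} By \eqref{second} and \eqref{bridge}, we may truncate the expansions at a fixed order with uniformly small $L^2$ error. Each limiting kernel can be approximated in $L^2$ by a linear combination of indicators of sets $R_1\times\dots\times R_k$, where the $R_l$ are compact rectangles in $(0,t)\times\R$ with disjoint, increasing time projections. By \eqref{iso} and the It\^o isometry, this causes a small $L^2$ error in both the discrete and the continuum expansion.

Because $j=N's+hy$ and $h/N'\to0$, any squares chosen from $R_1,\dots,R_k$ eventually form a chain. For such an indicator, $I_k$ then equals $G(R_1)\cdots G(R_k)$. By Lemma~\ref{noise} these products converge jointly to $\dot W(R_1)\cdots\dot W(R_k)$, which is the corresponding iterated integral. This proves (ii) and (iii).
\end{proof}

\subsection{Growth of the likelihood ratio as $T/N\to\infty$}

We now pass from one block to arbitrarily many. For one inequality we reveal the position of the walk at the end of each block, as is done in upper bounds for deletion channels~\cite{FD}. This makes the blocks exactly independent.

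\begin{lemma}\label{reveal}
Assume \eqref{regime} and $\tau\to\infty$. Then $\liminf\tau^{-1}\log\E_0L_T^\theta\ge\Lambda(\theta)$ for $0<\theta<1$, and $\limsup\tau^{-1}\log\E_0L_T^\theta\le\Lambda(\theta)$ for $1<\theta<3/2$.
\end{lemma}

\begin{proof}
Fix $t\ge1$, and let $n=\lceil tN\rceil$ and $M=\lceil T/n\rceil$. Then $L_T$ is the conditional expectation, under $\P_0$ and given the observations, of
\[
\widetilde L_{Mn}=\sum_{0=j_0\le j_1\le\dots\le j_M}\ \prod_{k=1}^MZ\big((k-1)n,j_{k-1};kn,j_k\big).
\]
For fixed $(j_k)$ the factors use disjoint rows and disjoint columns, so they are independent. Put $W_j=hZ(n,j)/r(n,j)$ whenever $r(n,j)>0$; it has mean one. The display is an average, with weights $\prod_k\bP\{J_n=j_k-j_{k-1}\}$, of products of independent copies of $W_{j_k-j_{k-1}}$. Two applications of Jensen's inequality give $\E_0L_T^\theta\ge\kappa^M$ for $\theta<1$, and $\E_0L_T^\theta\le\kappa^M$ for $\theta>1$, where
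\[
\kappa=\frac1h\sum_jr(n,j)\,\E_0W_j^\theta .
\]

By Lemmas~\ref{walk}(ii) and~\ref{block}(i),(ii), $\E_0W_j^\theta\to\E\,\cW_t^\theta$ uniformly over $j$ with $|y(n,j)|$ bounded. For $\theta<1$ we have $\E_0W_j^\theta\le1$, so large values of $|y(n,j)|$ are negligible. For $1<\theta<3/2$, H\"older's inequality gives $\E_0W_j^\theta\le(\E_0W_j^2)^{\theta-1}$. Lemmas~\ref{block}(i) and~\ref{walk}(iii) then yield
\[
r(n,j)\,\E_0W_j^\theta\le C_t\,r(n,j)^{3-2\theta}\le C_t\,e^{-(3-2\theta)|y(n,j)|},
\]
so they are negligible here too. Thus $\kappa\to\E\,\cW_t^\theta$. Since $M\sim\tau/t$, the claim follows from \eqref{DT} on letting $t\to\infty$.
\end{proof}

For the other inequality we combine fractional moments with coarse graining, following~\cite{CV,Lac,Nak}. Between consecutive blocks we discard a short stretch of $X$. This gap spreads out the starting point of the next block. It also separates the columns used by the two blocks, except along paths of very small weight.

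\begin{lemma}\label{coarse}
Assume \eqref{regime} and $\tau\to\infty$. Then $\limsup\tau^{-1}\log\E_0L_T^\theta\le\Lambda(\theta)$ for $0<\theta<1$.
\end{lemma}

\begin{proof}
\emph{A continuum estimate.} Let $t\ge1$, and let $\cV_t(m)$ be the part of the integral $\cV_t$ with $y\in[m,m+1]$, for $m\in\mathbb Z$. By Chapman--Kolmogorov,
\[
\cZ(-1,0;t+1,m)\ge\min_{x\in[0,1]}\cZ(-1,0;0,x)\cdot\cV_t(m)\cdot\min_{y\in[m,m+1]}\cZ(t,y;t+1,m).
\]
The three factors are independent. The two minima are positive, with laws that depend on neither $t$ nor $m$. Since $x\mapsto x^\theta$ is subadditive, \eqref{DT} gives
\begin{equation}\label{Vt}
\E\,\cV_t^\theta\le\sum_m\E\,\cV_t(m)^\theta\le C_\theta\sum_mg_{t+2}(m)^\theta\,\E\,\cW_{t+2}^\theta=e^{t\Lambda(\theta)+o(t)}\qquad(t\to\infty).
\end{equation}

\emph{Removing the boundary.} Fix $t\ge1$ and $\eps\in(0,1)$. Let $n=\lceil tN\rceil$, $n_0=\lceil N\rceil$,
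\[
M=\lfloor(1-\eps)T/(n_0+n)\rfloor,\qquad T_0=M(n_0+n).
\]
Split the expectation \eqref{LR} according to whether $J_{T_0}\le T'$. Averaging the first part over the $X_i$ with $i>T_0$ gives at most $\widetilde L_{T_0}$. The second part has mean $\bP\{J_{T_0}>T'\}$. On that event $y(T_0,J_{T_0})\ge\eps\tau N'/h\ge\eps\tau\ell/2$. Subadditivity, Jensen's inequality and Lemma~\ref{walk}(iii) give
\begin{equation}\label{bdry}
\E_0L_T^\theta\le\E_0\widetilde L_{T_0}^\theta+e^{\theta\tau(C-\eps\ell)}.
\end{equation}
As $\ell\to\infty$, the last term is eventually smaller than $e^{-c\tau}$ for every fixed $c$.

\emph{Coarse graining.} Divide the first $T_0$ rows into $M$ periods. Each consists of a gap of $n_0$ rows followed by a block of $n$ rows. Let $(i_k,i_k+n]$ be the $k$th block. Divide the columns into windows $\cI_m=\{mH,\dots,(m+1)H-1\}$, and set
\[
V_k(m,m')=\frac1H\sum_{j\in\cI_m}\sum_{j'\in\cI_{m'}}Z(i_k,j;i_k+n,j').
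\]
The law of this variable depends only on $m'-m$, and $\sum_mV_1(0,m)$ has the law of $V$.

Put $\gamma=an_0/(bH)$, which tends to infinity by \eqref{ident}. By Lemma~\ref{walk}(iii), the probability of crossing a gap from a given column of $\cI_{m'}$ to a given column of $\cI_m$ is at most $CH^{-1}e^{-|m-m'-\gamma|}$. The average of $\widetilde L_{T_0}$ over the $X_i$ in the gaps is therefore at most
\begin{equation}\label{paths}
\sum_{0=m_0'\le m_1\le m_1'\le\dots\le m_M\le m_M'}\ \prod_{k=1}^MCe^{-|m_k-m_{k-1}'-\gamma|}\,V_k(m_k,m_k').
\end{equation}

Fix one term of this sum, and call block $k$ \emph{crowded} if $m_k=m_{k-1}'$. Averaging over the $X_i$ in a crowded block replaces its factor $V_k$ by the constant $\E_0V_k$. Any other block starts in a window strictly beyond all those used by earlier blocks. The uncrowded blocks thus use disjoint rows and disjoint columns, and are independent. By Jensen's inequality,
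\[
\E_0\prod_kV_k^\theta\le\prod_{k\text{ crowded}}(\E_0V_k)^\theta\prod_{k\text{ uncrowded}}\E_0V_k^\theta .
\]
Apply Jensen's inequality to the average over the gaps, and subadditivity to \eqref{paths}. Summing over the differences $m_k-m_{k-1}'$ and $m_k'-m_k$, we get $\E_0\widetilde L_{T_0}^\theta\le\lambda^M$, where
\[
\lambda=C_\theta\sum_{m\ge0}\E_0V_1(0,m)^\theta+Ce^{-\theta\gamma}\sum_{m\ge0}\big(\E_0V_1(0,m)\big)^\theta .
\]

\emph{One period.} Lemma~\ref{walk}(iii) gives $\E_0V_1(0,m)\le Ce^{Ct-|m-\gamma'|}$, with $\gamma'=an/(bH)$. The second term of $\lambda$ therefore tends to zero. For a large enough constant $B_\theta$, the same bound and Jensen's inequality show that the indices with $|m-\gamma'|>B_\theta t$ contribute at most $C_\theta e^{-t}$ to the first sum. Each remaining index contributes at most $\E_0V^\theta$. This tends to $\E\,\cV_t^\theta$, by Lemma~\ref{block}(iii) and because $\E_0V=1$. Using \eqref{Vt} and $\Lambda(\theta)>-1$,
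\[
\limsup\lambda\le C_\theta\big(t\,\E\,\cV_t^\theta+e^{-t}\big)\le e^{t\Lambda(\theta)+o(t)} .
\]
Finally, $M\sim(1-\eps)\tau/(t+1)$. Insert this in \eqref{bdry}, and let $t\to\infty$ and $\eps\to0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{regime}, and let $\tau=T/N\to\infty$ at any speed.
\begin{enumerate}
\item[(i)] For every $\theta\in(0,1)$, $\ \tau^{-1}\log\E_0L_T^\theta\to(\theta^3-\theta)/24$.
\item[(ii)] $\tau^{-1}\log L_T\to1/12$ in $\P_1$-probability, and the mutual information satisfies
\[
I(X_1,\dots,X_T;Y_1,\dots,Y_{T'})=\E_1\log L_T\sim\frac{\rho^4a^3b^2}{12\,(2-a-b)}\,T .
\]
\item[(iii)] If $(1+\eps)\rho$ is admissible for some fixed $\eps>0$, then $\tau^{-1}\log L_T\to-1/24$ in $\P_0$-probability, and $\E_0\log L_T\sim-\tau/24$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Lemmas~\ref{reveal} and~\ref{coarse}.

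For (ii), let $0<x<1/2$. The two lemmas give
\[
\E_1L_T^{\pm x}=\E_0L_T^{1\pm x}\le e^{\tau(\Lambda(1\pm x)+o(1))}.
\]
By Markov's inequality, $\tau^{-1}\log L_T$ lies between $-\Lambda(1-x)/x-o(1)$ and $\Lambda(1+x)/x+o(1)$ with $\P_1$-probability tending to one. By Jensen's inequality, its mean lies between the same bounds. As $x\to0$, both tend to $\Lambda'(1)=1/12$.

For (iii), part (i) gives in the same way the upper bound $\Lambda(\theta)/\theta+o(1)$ under $\P_0$. For the lower bound we use reverse hypercontractivity, whose use for converse bounds we borrow from~\cite{LHV}. On a finite product probability space, let $\mathsf T_\varkappa$ be the Markov operator that independently keeps each coordinate with probability $\varkappa$ and resamples it otherwise. By \cite[Corollary 1.11]{MOS}, $\|\mathsf T_\varkappa f\|_q\ge\|f\|_p$ whenever $f>0$, $q<p<1$ and $\varkappa\le(1-p)/(1-q)$.

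Take $p=\theta$, $q=-\theta$ and $\varkappa=(1-\theta)/(1+\theta)$, with $\theta$ so small that $\varkappa^{-2}<1+\eps$. Let $L_T^*$ be the likelihood ratio with $\rho$ replaced by $\rho/\varkappa^2$. It is strictly positive, and $\mathsf T_\varkappa L_T^*=L_T$ by \eqref{LR}. Its parameters still satisfy \eqref{regime}, and $\tau$ becomes $\varkappa^{-8}\tau$. Hence (i) gives
\[
\E_0L_T^{-\theta}\le\big(\E_0(L_T^*)^\theta\big)^{-1}=\exp\big\{-\tau(\varkappa^{-8}\Lambda(\theta)+o(1))\big\}.
\]
This yields the lower bound $\varkappa^{-8}\Lambda(\theta)/\theta-o(1)$, in probability and for the mean. As $\theta\to0$, both bounds tend to $-1/24$.
\end{proof}

Some condition on $\ell$ is needed. Even if $\pi$ were observed, the mutual information would be at most $aT\rho^2=\tau\ell/(ab)$. If $\ell\to0$, then $ab\to1$ and this is $o(\tau)$.

\section{Results}

\subsection{Shortest sufficient record and optimal error probabilities}\label{sec:length}

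The likelihood ratio can be computed on a band of lags by the forward algorithm for pair hidden Markov models~\cite{DEKM}. Fix a half-width $\delta\ge1$, and read $\omega_{(i,j)}$ as $0$ unless $1\le j\le T'$. Starting from $Z_\delta(0,j)=\mathbf 1\{j=0\}$ and $F(i,0)=0$, compute
\begin{align*}
F(i,j)&=(1-b)F(i,j-1)+bZ_\delta(i-1,j-1),\\
Z_\delta(i,j)&=\big[(1-a)Z_\delta(i-1,j)+a(1+\rho\omega_{(i,j)})F(i,j)\big]\,\mathbf 1\{|j-ai/b|\le\delta\}.
\end{align*}
Then $L_{T,\delta}=\sum_jZ_\delta(T,j)$ is the expectation \eqref{LR} restricted to walks that stay in the band. It takes $O(T\delta)$ arithmetic operations.

The \emph{band test} rejects independence when $L_{T,\delta}\ge1/\alpha$. For every fixed binary sequence $Y$, the average of $L_{T,\delta}$ over $X$ is at most one. By Markov's inequality the test has level $\alpha$ for every $T$. This guarantee only needs $X$ to be i.i.d.\ $\mathrm{Ber}(p_X)$ and independent of $Y$, so $Y$ may be auto-correlated or non-stationary.

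\begin{corollary}\label{tests}
Assume \eqref{regime}, with all parameters known.
\begin{enumerate}
\item[(i)] Let $\alpha\to0$. If $\liminf\tau/\log(1/\alpha)>12$ and $\delta/(h\sqrt\tau)\to\infty$, the power of the band test tends to one. If $\limsup\tau/\log(1/\alpha)<12$, the power of every test of level $\alpha$ tends to zero.
\item[(ii)] Let $\tau\to\infty$ and $\theta\in(0,1)$. Among tests of level $e^{-\tau\theta^3/12}$, the smallest probability of missing the dependency is
\[
\exp\Big\{-\tau\Big(\frac{(1-\theta)^2(1+2\theta)}{24}+o(1)\Big)\Big\}.
\]
\item[(iii)] Suppose $X$ is coupled to a uniformly chosen one of $K\to\infty$ sequences, the others being independent i.i.d.\ $\mathrm{Ber}(p_Y)$ sequences. The best probability of identifying its partner tends to one if $\liminf\tau/\log K>12$, and to zero if $\limsup\tau/\log K<12$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $\E_1[1-L_{T,\delta}/L_T]=\E_0[L_T-L_{T,\delta}]$, which is the probability that the walk leaves the band. By Kolmogorov's inequality this is at most $\tau h^2/\delta^2$. Thus $L_{T,\delta}/L_T\to1$ in $\P_1$-probability, and Theorem~\ref{main}(ii) gives the first claim.

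A longer record cannot reduce the best power. For the second claim we may therefore assume that $\tau/\log(1/\alpha)\to12c$ with $0<c<1$. Choose $c'\in(c,1)$. Any test of level $\alpha$ has power at most $\P_1\{L_T>\alpha^{-c'}\}+\alpha^{1-c'}$, which tends to zero.

(ii) For $\vartheta\in(0,1)$, set
\[
e_0(\vartheta)=\vartheta\Lambda'(\vartheta)-\Lambda(\vartheta)=\frac{\vartheta^3}{12},\qquad
e_1(\vartheta)=e_0(\vartheta)-\Lambda'(\vartheta)=\frac{(1-\vartheta)^2(1+2\vartheta)}{24}.
\]
Consider the test that rejects when $\log L_T\ge\tau\Lambda'(\vartheta)$. By Theorem~\ref{main}(i) and Markov's inequality, its two error probabilities are at most $e^{-\tau(e_0(\vartheta)+o(1))}$ and $e^{-\tau(e_1(\vartheta)+o(1))}$. Letting $\vartheta\downarrow\theta$ gives the upper bound.

For the lower bound, take $\vartheta<\theta$ and let $\P_\vartheta$ be proportional to $L_T^\vartheta\P_0$. Theorem~\ref{main}(i) at exponents near $\vartheta$ shows that $\tau^{-1}\log L_T\to\Lambda'(\vartheta)$ in $\P_\vartheta$-probability. So, on an event of $\P_\vartheta$-probability tending to one,
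\[
d\P_k/d\P_\vartheta=e^{-\tau(e_k(\vartheta)+o(1))}\qquad(k=0,1).
\]
Since $e_0(\vartheta)<e_0(\theta)$, a test of the stated level accepts with $\P_\vartheta$-probability tending to one. It thus accepts with $\P_1$-probability at least $e^{-\tau(e_1(\vartheta)+o(1))}$. Let $\vartheta\uparrow\theta$.

(iii) For the first claim, apply the band test to each candidate at level $1/(K\log K)$. For the second, turn an identification rule into a test as follows. Place $Y$ at a uniform position among $K-1$ simulated sequences, and reject if the rule picks it. This test has level $1/K$, and its power is the success probability of the rule. Now apply (i).
\end{proof}

\subsection{Comparison with coincidence counts}\label{sec:counts}

A weighted coincidence count $\sum w_{ij}X_iY_j$, such as the number of marks in a band, is linear in $X$ once $Y$ is given. The next bound covers every statistic with that property, and scans over $K$ of them. It does not require \eqref{regime}. The proof uses the low-degree part of the likelihood ratio, a device surveyed in~\cite{KWB}.

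\begin{theorem}\label{counts}
Consider a test that rejects when $\sum_{i\le T}c_{ki}X_i>c_{k0}$ for at least one $k\le K$, where the coefficients are arbitrary functions of the observed $Y$. Let $q=\lceil\log4K\rceil$. If the test has level $\alpha$ and power at least $1/2$, then
\[
\log(1/\alpha)\le C\big(q+\sqrt{q\tau}\big),
\]
where $C$ depends only on $p_X$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $p_X$. Let $L^{\le}$ be the sum of the terms of order at most $2q$ in the expansion of $L_T$. By \eqref{second} and the inequality $\sum_kx^{k/2}/\Gamma(k/2+1)\le2e^x$,
\[
\E_0(L^{\le})^2\le(1+\tau/q)^q\sum_{k\ge0}\frac{(Cq)^{k/2}}{\Gamma(k/2+1)}\le\big(C(1+\tau/q)\big)^q=:D .
\]
Recall that $Y$ has the same law under both hypotheses. With probability at least $5/6$, we have $\E_0[(L^{\le})^2\mid Y]\le6D$. With probability at least $1/3$, the conditional power given $Y$ is at least $1/4$. Both hold with probability at least $1/6$. Fix such a $Y$ and condition on it from now on.

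One of the $K$ half-spaces, which we write as $\cH=\{x\in\R^T:c\cdot x>c_0\}$ in the coordinates $\xi$, satisfies $\P_1\{\xi\in\cH\}\ge1/(4K)\ge e^{-q}$. Let $m=\E_1[\xi\mid\xi\in\cH]$, so that $m\in\cH$, and write $m=\|m\|\nu$ with $\nu$ a unit vector. The terms of $L_T$ of order above $2q$ are orthogonal to $(\nu\cdot\xi)^{2q}$. Also $\E_0(\nu\cdot\xi)^{4q}\le(Cq)^{2q}$, by Hoeffding's inequality. Therefore
\[
\|m\|^{2q}\le e^q\,\E_1(\nu\cdot\xi)^{2q}=e^q\,\E_0\big[L^{\le}(\nu\cdot\xi)^{2q}\big]\le e^q\sqrt{6D}\,(Cq)^q,
\]
and so $\|m\|^2\le C(q+\sqrt{q\tau})$.

Define $m'$ as follows. If $|m_i|\le\sqrt{p_X}/2$, put $m_i'=m_i$. Otherwise let $m_i'$ be a value of $\xi_i$ that maximises $c_i\xi_i$. Then $m'\in\cH$ and $\|m'\|\le2\|m\|/p_X$. Let $\P'$ be the product law with density $\prod_i(1+m_i'\xi_i)$, under which $\xi$ has mean $m'$. Under $\P'$, each $X_i$ is either deterministic or has success probability in $[p_X/2,3/4]$.

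Hence $S=c\cdot(\xi-m')$ is centred and satisfies $\E'S^4\le C(\E'S^2)^2$. Unless $S$ vanishes identically, H\"older's inequality gives
\[
\frac{(\E'S^2)^{3/2}}{(\E'S^4)^{1/2}}\le\E'|S|=2\E'S_+\le2\big(\E'S^2\cdot\P'\{S>0\}\big)^{1/2}.
\]
In either case $\P'\{\xi\in\cH\}\ge\P'\{S\ge0\}\ge1/C$. By Cauchy--Schwarz,
\[
C^{-2}\le\P_0\{\xi\in\cH\}\prod_i(1+m_i'^2)\le\P_0\{\xi\in\cH\}\,e^{\|m'\|^2}.
\]
Averaging over the chosen values of $Y$ completes the proof.
\end{proof}

For fixed $p_X$ and $\alpha\to0$, a single one-sided or two-sided count therefore needs $T$ of order at least $N\log^2(1/\alpha)$, however it is weighted and calibrated. Under \eqref{regime}, the band test needs only $(12+o(1))N\log(1/\alpha)$. A scan over all lags and band widths uses $K=O(T^2)$ counts. It reaches at most $\log(1/\alpha)=O(\log T+\sqrt{\tau\log T})$, which is $o(\tau)$ as soon as $\tau/\log T\to\infty$.

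\subsection{Application to the deletion channel}\label{sec:deletion}

Consider the channel that keeps each input bit with probability $a$, and flips each kept bit with probability $(1-\rho)/2$. Let $R(a,\rho)$ be its information rate for i.i.d.\ uniform inputs, that is, the limiting mutual information per input bit.

\begin{corollary}\label{deletion}
If $\rho^2a/(1-a)\to0$, then
\[
R(a,\rho)\sim\frac{\rho^4a^3}{12\,(1-a)} .
\]
In particular, without flips, $R(a,1)\sim a^3/12$ as $a\to0$.
\end{corollary}

\begin{proof}
Take $b=1$ and $p_X=p_Y=1/2$. The hypothesis is then \eqref{regime}, and the channel output is $Y_1,\dots,Y_{J_T}$. This string and $Y_1,\dots,Y_{T'}$ can each be recovered from the other, given $J_T$ and at most $|J_T-T'|$ further bits. Their mutual informations with the input thus differ by at most
\[
\log(T+1)+\bE|J_T-T'|\log2=o(T).
\]
For each $(a,\rho)$ in the sequence, choose $T$ so large that $\tau\ge\ell$ and $|T^{-1}\E_1\log L_T-R(a,\rho)|\le1/(N\ell)$. Theorem~\ref{main}(ii) applies because it places no upper limit on $T$.
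\end{proof}

\section{Discussion}

In the regime \eqref{regime}, the difficulty of detecting a dependency is governed by the single time scale $N$. Evidence accumulates at $1/12$ of a nat per $N$ bins, and the event rates do not enter at leading order. When $a=b$, we have $N=\sigma^2/(a\rho)^4$, where $\sigma^2=2(1-a)/a$ is the variance that the delay gains per bin. Halving the correlation therefore multiplies the necessary record length by sixteen. The grid of~\cite{MGB}, restricted to a band, retains this evidence, and summing over paths through the band extracts it. At fixed event rates, any single count of marks extracts a vanishing fraction as $T/N$ grows.

The results have two main limitations. First, the model has Bernoulli marginals and memoryless clocks, and its parameters and initial delay are known. One can average the band statistic over $K$ candidate values of $a$, $b$, $\rho$ and the initial delay. This preserves the level and costs at most $\log K$ nats, but we have not determined the exact price of adaptation. Second, Theorem~\ref{main} is a leading-order statement with no rate of convergence. It does not cover the crossover where $\ell$ stays bounded, and its part (iii) excludes the largest admissible correlation.

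\appendix
\section{Estimates for the delay walk}\label{app}

We prove Lemma~\ref{walk}. We use Platonov's local limit theorem, as given in~\cite{Pit}: if $S$ is a sum of independent Bernoulli variables with total variance $\varsigma^2>0$, then
\[
\sup_{k\in\mathbb Z}\big|\bP\{S=k\}-g_{\varsigma^2}(k-\bE S)\big|\le C/\varsigma^2 .
\]
In particular, $\sup_k\bP\{S=k\}\le C(1+\varsigma^2)^{-1/2}$.

Let $A_i$ be the number of selected rows among the first $i$, and $B_j$ the number of selected columns among the first $j$. Since $hb=\ell$, for $i,j\ge1$ we have
\[
u(i,j)=\ell\,\bP\{A_{i-1}-B_{j-1}=0\},\qquad r(i,j)=\ell\,\bP\{A_i-B_{j-1}=1\}.
\]

(i) The function $r(i,\cdot)/h$ is the law of $J_i$, and $u(i,\cdot)/h$ is its law given that row $i$ is selected. Both therefore have mass one. Since $a\le b$, we have $1-a\ge v/2$, and so
\[
1+(i-1)a(1-a)\ge\frac{iav}2=\frac{\ell^2i}{2N}.
\]
Conditioning on $B_{j-1}$ and applying the concentration bound to $A_{i-1}$ or $A_i$ gives the supremum bound.

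(ii) Up to an integer shift, $A_i-B_j$ is a sum of independent Bernoulli variables. Its mean is $-\ell y$, and its variance is
\[
ia(1-a)+jb(1-b)=\ell^2s+(1-b)\ell y .
\]
Decreasing $i$ or $j$ by one changes each of these by at most one. The local limit theorem gives the claim.

(iii) The variable $y(i,J_i)$ is centred with variance $i/N$. Let $G$ be geometric with parameter $b$. Given that row $i$ is selected, the second moment of $y(i,J_i)$ is $(i-1)/N+\bE(bG-a)^2/\ell^2$. Here $\bE(bG-a)^2=1-b+(1-a)^2\le2$, which proves the first bound.

Uniformly in $b$ and $|x|\le1/4$,
\[
\log\bE e^{xbG}=xb-\log\Big(1-\frac{1-b}b(e^{xb}-1)\Big)=x+O\big((1-b)x^2\big).
\]
Also $\log(1-a+ae^{x})=ax+O(a(1-a)x^2)$, uniformly in $a$ and bounded $x$. Composing the two estimates gives $\bE e^{x(bJ_1-a)}\le e^{Cavx^2}$ for $|x|\le1/4$. Taking $x=\pm2/\ell$ proves the second bound.

Finally, let $i\ge N$ and split the walk into two halves, each of at least $N/3$ steps. The displacement of either half takes any given value with probability at most $C/h$. For positive values this follows from (i). For the value zero, use $(1-a)^{N/3}\le3/(aN)\le3/h$. If $J_i=j$, one of the halves has a $y$-displacement of at least $|y(i,j)|/2$ in absolute value. For each half this has probability at most $2e^{Ci/N-|y(i,j)|}$, and the displacement of the other half is then prescribed. This proves the third bound. \qed

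\end{document}
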